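\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[numbers,compress]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ic}{\mathbin{\square}}

\title{\textbf{One Constraint Makes Markov Games Undecidable}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
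\maketitle

\begin{abstract}
Constrained reinforcement learning (RL) asks for a policy that earns high reward and keeps other expected returns within given limits. Without an opponent, the problem reduces to unconstrained problems with scalarized rewards. The same reduction lets an agent approach a constraint set on average over many episodes of a Markov game. This paper asks whether one can also find a \emph{single} policy that meets the constraints against every opponent. We show that the existence of such a policy is undecidable, even in a known, finite, fully observed, discounted Markov game with one reward and one constraint, and even when all randomized history-dependent policies are allowed. The same holds for robust MDPs with one constraint and arbitrarily narrow interval uncertainty. For turn-based games we prove undecidability with three objectives. This answers the decidability question for multi-objective stochastic games left open by Chen, Forejt, Kwiatkowska, Simaitis and Wiltsche (2013). In each case the problem is decidable with one objective fewer. The episodic versions of all three problems are PSPACE-hard.
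\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications of reinforcement learning (RL) come with requirements besides the reward, such as a bound on the expected energy use or on the probability of a collision. Often these requirements must hold whatever another party does. That party may be a competitor, another driver, or an adversary who stands for the errors in the agent's model.

Constrained RL is well understood when there is no such party. A known constrained Markov decision process (MDP) is a linear program \cite{altman}. For an unknown one, Miryoosefi and Jin \cite{mj} showed that convex constraints cost little beyond reward-free RL: it suffices to solve the MDP for each scalarization $\langle\theta,\br\rangle$ of the vector return. Sharper sample complexities have since been obtained for both constrained and reward-free RL \cite{lly,rc}.

With an opponent the picture is incomplete. In a vector-valued Markov game, scalarization yields Blackwell approachability \cite{blackwell,yu,mj}: the agent changes its policy between episodes, and the \emph{average} return tends to the constraint set. This does not give one policy that is safe to deploy, because the minimax theorem fails for vector payoffs \cite{abh}. Yu et al.\ \cite{yu} call a constraint set \emph{satisfiable} if such a policy exists, and both \cite{yu} and \cite{mj} aim for approachability instead. It is natural to ask whether some other reduction, or any algorithm at all, can handle satisfiability.

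\paragraph{Contribution.} We show that no algorithm can, even when the model is given. Our proofs go through one meta-construction. It turns a system of recursive equations between convex functions into a game whose Pareto frontier is described by the solution of the system. We use it to write the whole run of a counter machine along the frontier. The consequences are as follows.
\begin{itemize}
\item \emph{Markov games}: With simultaneous moves and any fixed rational discount factor, satisfiability is undecidable for two objectives, that is, for one reward and one constraint. The constrained optimum can be transcendental. With two constraints, the constrained optimum cannot even be approximated, although a feasible policy is given.
\item \emph{Robust constrained MDPs}: The same statements hold when the opponent only moves transition probabilities within intervals, however narrow.
\item \emph{Turn-based games}: Satisfiability is undecidable for three discounted objectives, and for three reachability objectives in a stopping game. This answers the question left open in \cite{chen,bf,ashok}. The corresponding problems with two objectives are decidable \cite{bf}.
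\item \emph{Episodic setting}: With the horizon written in unary, these problems are PSPACE-hard for the same numbers of objectives.
\end{itemize}
These are results about exact constraint satisfaction, and about exponentially small violations in the episodic case. They are not sample complexity bounds. If a violation of $\epsilon>0$ is tolerated, one can truncate the horizon and solve a finite problem. Our results show that this tolerance cannot be removed in general, even with unlimited data and time.

\subsection{Related work}

Table~\ref{tab:main} compares our theorems with the closest results known to us.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{\label{tab:main}Satisfiability in a known infinite-horizon model with $d$ objectives. Policies may be randomized and history dependent.}
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Opponent} & $d$ & \textbf{Complexity} & \textbf{Reference}\\ \hline
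None & any & polynomial time & \cite{altman}\\ \hline
Turn-based & $2$ & decidable & \cite{bf}\\
 & part of the input & PSPACE-hard & \cite{chen}\\
 & $3$ & \textbf{undecidable} & This work\\ \hline
Simultaneous moves & $1$ & decidable & \cite{shapley,tarski}\\
 & $2$ & \textbf{undecidable} & This work\\ \hline
Interval uncertainty & $1$ & decidable & \cite{iyengar,tarski}\\
 & part of the input & PSPACE-hard & \cite{hahn}\\
 & $2$ & \textbf{undecidable} & This work\\ \hline
\end{tabular}
\end{table}

\paragraph{Multi-objective stochastic games.} Chen et al.\ \cite{chen} studied turn-based games with several reachability or total-reward objectives. They proved PSPACE-hardness and gave a value iteration that approximates the Pareto frontier of a stopping game. They also proved undecidability when the agent must use a \emph{deterministic} policy, and left the unrestricted problem open. Randomization makes the set of satisfiable vectors convex, so a reduction can no longer rely on the agent making discrete choices. Brenguier and Forejt \cite{bf} proved decidability for two objectives in stopping or discounted turn-based games, by showing that the frontier has finitely many vertices. Ashok et al.\ \cite{ashok} extended approximation to games that need not stop, and recorded exact decidability as open. To our knowledge it has remained so.

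\paragraph{Robust constrained RL and approachability.} Robust constrained MDPs are studied in \cite{russel,kitamura}, mostly with stationary policies. We use the dynamic adversary of Iyengar \cite{iyengar} and allow general policies. For interval uncertainty, Hahn et al.\ \cite{hahn} proved PSPACE-hardness with an unbounded number of objectives. Flesch et al.\ \cite{flp} studied approachability of expected returns in games with absorbing states. Corollary~\ref{cor:approach} shows that in general Markov games this property has no decidable characterization.

\paragraph{Techniques.} Our dual recursion is the splitting of beliefs from repeated games with incomplete information \cite{am}. In turn-based games it is the support-function form of the set-valued recursion in \cite{chen}. Simulating machines by piecewise-linear maps is classical \cite{kcg}, and \cite{balaji,vw} study Bellman iteration as a model of computation. Lemma~\ref{lem:network} is a variant of these ideas. Undecidability is also known for partially observed MDPs \cite{mhc}, but in our games the state is observed. The new ingredients are gadgets that force the opponent to rescale the dual variable, and an encoding of infinite sequences by convex functions on which a game acts entry by entry.

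\section{Preliminaries and problem setup}
\label{sec:prelim}

A discounted \emph{vector-valued Markov game} (VMG) is a tuple $\cG=(\cS,\cA,\cB,\Pr,\br,\gamma,s_1)$. The state set $\cS$ and the action sets $\cA(s)$ of the agent and $\cB(s)$ of the opponent are finite. The transition probabilities $\Pr(s'\mid s,a,b)$, the returns $\br(s,a,b)\in\R^d$ and the discount factor $\gamma\in(0,1)$ are rational and known. Returns lie in the Euclidean unit ball. Inequalities between vectors are coordinatewise.

\paragraph{Interaction protocol.} Play starts at $s_1$. At step $h$ the players choose $a_h$ and $b_h$ simultaneously, and $s_{h+1}\sim\Pr(\cdot\mid s_h,a_h,b_h)$. The opponent sees the whole past. The agent sees its own action and a signal $o_h$, which is either $(b_h,s_{h+1})$ or just $s_{h+1}$. We write $\Pr(o\mid s,a,b)$ for the law of the signal, and $s_o$ for the state contained in $o$.

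\paragraph{Policy and value function.} A policy maps everything that a player has seen to a distribution over actions. For policies $\mu$ of the agent and $\nu$ of the opponent, define the value and the \emph{guarantee} by
\[
\bV^{\mu,\nu}(s)=\E_{\mu,\nu}\Big[\sum_{h\ge1}\gamma^{h-1}\br(s_h,a_h,b_h)\ \Big|\ s_1=s\Big],
\qquad
G^\mu_i(s)=\inf_\nu V^{\mu,\nu}_i(s)\quad(i\in[d]).
\]
In an \emph{episodic} VMG we have $\gamma=1$, and the sum stops at a horizon $H$.

\subsection{Satisfiability}

\begin{definition}[Satisfiability]\label{def:sat}
A vector $c\in\R^d$ is \emph{satisfiable} if some policy $\mu$ has $\bV^{\mu,\nu}(s_1)\ge c$ for all $\nu$, or equivalently $\bG^\mu(s_1)\ge c$. The \emph{satisfiability problem} is to decide this, given $\cG$ and $c\in\Q^d$. The \emph{constrained optimum} is $\OPT(c_2,\dots,c_d)=\sup\{c_1: c\text{ is satisfiable}\}$.
\end{definition}

Thus $d$ objectives amount to one reward and $d-1$ linear constraints. We consider three classes of games, and attach a number $d_\star$ to each.
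\begin{itemize}
\item \emph{Simultaneous-move games} ($d_\star=2$). The signal is $(b_h,s_{h+1})$, as in \cite{yu,mj}.
\item \emph{Turn-based games} ($d_\star=3$). The signal is the same, and at each state at most one player has more than one action.
\item \emph{Robust MDPs} ($d_\star=2$). The signal is $s_{h+1}$, and returns do not depend on $b$. For each $(s,a,s')$ the transition probability is confined to a given interval. For each $(s,a)$ the distributions that respect these intervals form a polytope. An action of the opponent selects a vertex of this polytope for every $a$, so by randomizing it can select any point.
\end{itemize}

\subsection{The dual value function}

For $\theta\in\R^d_+$ let
\[
W(s;\theta)=\sup_\mu\,\langle\theta,\bG^\mu(s)\rangle .
\]
This differs from the value of the game with scalar reward $\langle\theta,\br\rangle$, because each objective has its own worst opponent. One can think of an opponent with a private type $i$, drawn with probability proportional to $\theta_i$, who attacks objective $i$. The proof of the next lemma is in Appendix~\ref{app:prelim}.

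\begin{lemma}\label{lem:dual}
In a discounted VMG, $c$ is satisfiable if and only if $\langle\theta,c\rangle\le W(s_1;\theta)$ for all $\theta\in\R^d_+$. Moreover,
\begin{equation}\label{eq:bellman}
W(s;\theta)=\min_{\pi_1,\dots,\pi_d\in\Delta(\cB(s))}\ \max_{a\in\cA(s)}
\Big[\sum_{i,b}\theta_i\pi_i(b)\,r_i(s,a,b)+\gamma\sum_o W(s_o;\theta^{a,o})\Big],
\end{equation}
where $\theta^{a,o}_i=\theta_i\sum_b\pi_i(b)\Pr(o\mid s,a,b)$.
\end{lemma}

\section{Meta-construction for VMGs}
\label{sec:meta}

We first give the intuition. By \eqref{eq:bellman}, a choice of the agent takes the maximum of two dual value functions, and a fair coin takes their average. A choice of the opponent takes their \emph{infimal convolution}
\[
(f\ic f')(\theta)=\inf_{0\le\eta\le\theta}\big[f(\eta)+f'(\theta-\eta)\big].
\]
For $d=2$ these operations alone lead to a decidable problem \cite{bf}. We add a fourth one, the \emph{rescaling}
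\[
(R_\lambda f)(u,v)=f(u,\lambda v).
\]
To obtain it, we let the opponent decide whether play continues, and we let the agent bet on this decision at different odds in the two objectives. Each type of the opponent must then continue with exactly the probability that makes its bet fair. So the two coordinates of $\theta$ are multiplied by two numbers of our choice. In a turn-based game the agent cannot bet on a simultaneous move. There we use the third coordinate of $\theta$ as a checksum, and change one coordinate at a time.

\subsection{From circuits to games}

Let $\mathcal F$ be the Banach space of positively homogeneous functions $f:\R^2_+\to\R$ with finite norm $\|f\|=\sup_{u+v=1}|f(u,v)|$.

\begin{definition}[Circuit]\label{def:circuit}
Let $0<\kappa<1/2$. A \emph{$\kappa$-circuit} is a finite system of equations $f_j=p_j+\kappa\,\Phi_j$, one for each unknown $f_j\in\mathcal F$. Each $p_j$ is the maximum of a finite list of linear forms with rational coefficients in $[-\frac12,\frac12]$. Each $\Phi_j$ is one of
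\[
0,\qquad \max(f_k,f_l),\qquad \tfrac12(f_k+f_l),\qquad f_k\ic f_l,\qquad R_\lambda f_k\quad(\lambda\in[\tfrac12,2]\cap\Q).
\]
The equations may refer to each other cyclically. One unknown is the \emph{output}.
\end{definition}

Each operation is $2$-Lipschitz with respect to the largest norm of its arguments. Hence a circuit is a contraction and has exactly one solution.

From now on, fix one of the three classes, a rational $\gamma\in(0,1)$, and a rational $0<\beta\le\min\{\gamma,\frac18\}$. Put $\kappa=\beta^7/2$. For $z\in\R^2$, let $\bar z=\beta z$ if $d_\star=2$, and $\bar z=(\beta z,0)$ if $d_\star=3$.

\begin{theorem}\label{thm:meta}
Given a $\kappa$-circuit with output $f$, one can construct in polynomial time a game of the chosen class, with $d_\star$ objectives and discount factor $\gamma$, such that
\begin{equation}\label{eq:meta}
W(s_1;\theta)\ge\beta f(\theta_1,\theta_2)\quad\text{for all }\theta\ge0,
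\end{equation}
with equality if $d_\star=2$ or $\theta_3=\theta_1+\theta_2$. Consequently,
\[
\bar z\text{ is satisfiable}\iff z_1u+z_2v\le f(u,v)\text{ for all }u,v\ge0 .
\]
For robust MDPs, all intervals have length at most $\beta/\gamma$. If the circuit is acyclic, the same conclusions hold for an episodic game ($\gamma=1$) whose horizon is linear in the number of equations.
\end{theorem}

\subsection{Storing data in a convex function}

Dual value functions are convex, so data must be stored in a way that preserves convexity. For $\delta\in(0,\frac13]$ and $y\in[-1,1]$, define
\begin{equation}\label{eq:g}
g_y(u,v)=(1+y)\big((1-\delta)u-v\big)_++(2-2y)(u-v)_++(1+y)\big((1+\delta)u-v\big)_+ .
\end{equation}
This function is convex, and $g_y=g_0+y\psi$, where $\psi(u,v)=(\delta u-|u-v|)_+$ is a bump around the ray $u=v$. It is the maximum of eight linear forms with coefficients in $[-4,4]$. So for rational $y$ and $\delta$, the function $g_y/8$ may serve as a term $p_j$ in a circuit.

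\begin{definition}[Table]\label{def:table}
Let $\Lambda$ be a countable set of positive \emph{scales} such that $\lambda'/\lambda\ge(1+\delta)/(1-\delta)$ whenever $\lambda<\lambda'$ are in $\Lambda$. The \emph{table} with \emph{weights} $w_\lambda\ge0$ and \emph{entries} $y_\lambda\in[-1,1]$ is
\[
F=\sum_{\lambda\in\Lambda}w_\lambda\,R_\lambda g_{y_\lambda},\qquad\text{where we require }\sum_{\lambda\in\Lambda}(1+\lambda)w_\lambda<\infty .
\]
\end{definition}

\begin{lemma}\label{lem:table}
\emph{(i)} Let $F$ and $F'$ be tables with the same scales and weights, and with entries $y$ and $y'$. Then $\max(F,F')$, $F\ic F'$ and $\frac12(F+F')$ are the tables with those weights and with entries $\max(y,y')$, $\min(y,y')$ and $\frac12(y+y')$, respectively.

\emph{(ii)} Let $F$ be a table with $1\in\Lambda$, and put
\begin{equation}\label{eq:zstar}
z^\star=\Big((2+\delta)w_1+4\sum_{\lambda<1}w_\lambda,\ \ -2w_1-4\sum_{\lambda<1}\lambda w_\lambda\Big).
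\end{equation}
Then $F(u,v)\ge(z^\star_1+\delta w_1y_1)u+z^\star_2v$ for all $u,v\ge0$, with equality at $u=v=1$.
\end{lemma}

By part (i), a circuit processes all entries of a table in parallel, and $R_\lambda$ moves entries between scales. By part (ii), a threshold that depends only on the weights tests the sign of one entry. Theorem~\ref{thm:meta} and Lemma~\ref{lem:table} are proved in Appendix~\ref{app:meta}.

\section{Discounted VMGs}
\label{sec:disc}

A \emph{counter machine} has finitely many control states and finitely many counters, which start at zero. In each step it tests one counter for zero. Depending on the control state and the outcome, it changes each counter by at most one, keeping it nonnegative, and enters a new control state. One control state is \emph{marked}. Let $\cT\subseteq\{0,1,2,\dots\}$ be the set of times at which the machine is in the marked state. Deciding whether $\cT\ne\emptyset$ is the halting problem, which is complete for the recursively enumerable sets \cite{minsky}.

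We store the run of the machine in tables with scales $1,2,4,\dots$. The operation $R_2$ advances time, and the operation $R_{1/2}$ carries every visit to the marked state back to scale $1$. This gives an exact formula for the constrained optimum.

\begin{theorem}\label{thm:formula}
There are $c\in\Q^{d_\star}$ and a rational $C>0$, depending only on $\beta$ and the class, with the following property. From any counter machine one can compute a rational $q\in(0,1)$ and a game of the chosen class, with $d_\star$ objectives and discount factor $\gamma$, such that
\[
\OPT(c_2,\dots,c_{d_\star})=c_1-C\sum_{t\in\cT}q^t ,
\]
and the optimum is attained. For robust MDPs, all intervals have length at most $\beta/\gamma$.
\end{theorem}

In particular, $c$ is satisfiable exactly when the machine never reaches the marked state. This gives our main result.

\begin{theorem}\label{thm:main}
For every rational $\gamma\in(0,1)$, the satisfiability problem with discount factor $\gamma$ is undecidable for
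\begin{itemize}
\item[(a)] simultaneous-move games with two objectives;
\item[(b)] turn-based games with three objectives;
\item[(c)] robust MDPs with two objectives, under any fixed positive bound on the length of the intervals.
\end{itemize}
Each of these problems is complete for the complements of recursively enumerable sets.
\end{theorem}

The numbers of objectives are optimal. For $d=1$ the value is the unique solution of the Shapley or robust Bellman equation \cite{shapley,iyengar}, so it can be compared with a rational number by Tarski's decision procedure \cite{tarski}. For discounted turn-based games with $d=2$, satisfiability is decidable \cite{bf}.

\begin{corollary}\label{cor:disc}
In each class and for every rational $\gamma\in(0,1)$, the following hold.
\begin{itemize}
\item[(i)] Some game with $d_\star$ objectives and rational constraints has a transcendental constrained optimum.
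\item[(ii)] With $d_\star+1$ objectives, no algorithm distinguishes $\OPT=0$ from $\OPT=\frac12$, even if it is given a deterministic stationary policy that satisfies the constraints.
\end{itemize}
\end{corollary}

Part (i) shows that the linear program for constrained MDPs has no analogue here: no finite linear, semidefinite or polynomial program with rational data has a transcendental value. Part (ii) shows that tolerating an error in the reward does not help while the constraints stay exact. The proofs for this section are in Appendix~\ref{app:disc}.

\section{Reachability and approachability without resets}
\label{sec:reach}

The question of \cite{chen,ashok} is usually posed for reachability objectives. A game is \emph{stopping} if it reaches an absorbing state with probability one under all policies.

\begin{theorem}\label{thm:reach}
The following problem is undecidable. Given a stopping turn-based game, three absorbing states $t_1,t_2,t_3$ and rationals $c_1,c_2,c_3$, decide whether some randomized history-dependent policy $\mu$ has $\Pr_{\mu,\nu}(\text{reach }t_i)\ge c_i$ for all $i$ and all $\nu$. With simultaneous moves, two target states suffice.
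\end{theorem}

Now consider a single undiscounted trajectory. Following \cite{flp}, call a set $\mathcal C$ \emph{approachable in expectation} if for every $\epsilon>0$ there are $\mu$ and $n_0$ such that $\E_{\mu,\nu}[\frac1n\sum_{h\le n}\br(s_h,a_h,b_h)]$ is within distance $\epsilon$ of $\mathcal C$ for all $n\ge n_0$ and all $\nu$.

\begin{corollary}\label{cor:approach}
It is undecidable whether an orthant $\{z:z\ge c\}$ is approachable in expectation. This holds for simultaneous-move games with $d=2$, and for turn-based games with $d=3$.
\end{corollary}

When the game restarts every $H$ steps, approachability of a convex set is governed by the values of the scalarized games \cite{blackwell,yu}. The corollary shows that without restarts no decidable condition can take this role for expected returns. The proofs are in Appendix~\ref{app:reach}.

\section{Episodic VMGs}
\label{sec:epi}

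With a finite horizon, satisfiability is decidable. However, an acyclic circuit of polynomial size can still process a table with exponentially many entries.

\begin{theorem}\label{thm:epi}
Satisfiability of episodic games, with $H$ written in unary, is PSPACE-hard for simultaneous-move games and robust MDPs with two objectives, and for turn-based games with three objectives. It remains PSPACE-hard when the input includes a rational $\epsilon>0$, written in binary, with the promise that either $c$ is satisfiable or $c-\epsilon\mathbf 1$ is not.
\end{theorem}

So, unless $\mathrm P=\mathrm{PSPACE}$, one constraint rules out a running time polynomial in the size of the game and $\log(1/\epsilon)$ in the episodic model of \cite{yu,mj}. Such a running time is possible without the opponent, by linear programming. It is also possible without the constraint, by backward induction. The proof is in Appendix~\ref{app:epi}.

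\section{Conclusion}
\label{sec:conclusion}

Constraints alone and an opponent alone both lead to tractable planning problems. We showed that together they make exact planning undecidable, and we found the least number of objectives at which this happens in three discounted models. The reduction from constrained to scalar RL therefore cannot be extended from approachability to exact satisfaction by a single policy. We do not settle turn-based reachability games with two objectives that are not stopping, nor the optimal sample complexity of learning a single policy with violation $\epsilon$.

\appendix

\section{Proof for Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $K(s)=\{z: z\le\bG^\mu(s)\text{ for some }\mu\}$.

\emph{First claim.} The agent's policies form a countable product of simplices, which is compact. Because of discounting, $\bV^{\mu,\nu}(s)$ is continuous in $\mu$, uniformly in $\nu$. Hence $\bG^\mu(s)$ is continuous in $\mu$, and $K(s)$ is closed.

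The agent has perfect recall. By Kuhn's theorem, a private random choice between two policies is equivalent, against every $\nu$, to a single policy. The guarantee of that policy is at least the corresponding mixture of the two guarantees. Hence $K(s)$ is convex.

The support function of $K(s)$ equals $W(s;\cdot)$ on $\R^d_+$ and is $+\infty$ elsewhere. The claim follows from the separation theorem.

\emph{Second claim.} A policy $\mu$ consists of a first mixed action $x$ and of continuation policies $\mu_{a,o}$, which can be chosen freely. The opponent sees $a$ and $o$, so
\[
G^\mu_i(s)=\min_b\sum_a x_a\Big[r_i(s,a,b)+\gamma\sum_o\Pr(o\mid s,a,b)\,G_i^{\mu_{a,o}}(s_o)\Big].
\]
Let $K^\circ(s)=\{z\in K(s):\|z\|_\infty\le1/(1-\gamma)\}$. This set is compact and convex, and it contains every guarantee. The right-hand side above is monotone in the continuation guarantees. Therefore
\[
W(s;\theta)=\max_{x,\ z_{a,o}\in K^\circ(s_o)}\ \min_{\pi_1,\dots,\pi_d}\ \sum_ax_a\Big[\sum_{i,b}\theta_i\pi_i(b)r_i(s,a,b)+\gamma\sum_o\langle\theta^{a,o},z_{a,o}\rangle\Big].
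\]
The objective is bilinear in $(\pi_i)_i$ and $(x_a,x_az_{a,o})_{a,o}$, and both range over compact convex sets. By the minimax theorem we may exchange the maximum and the minimum. Maximizing over each $z_{a,o}$, and then over $x$, gives \eqref{eq:bellman}.
\end{proof}

\section{Proof for Section~\ref{sec:meta}}
\label{app:meta}

\subsection{Proof of Theorem~\ref{thm:meta}}

We first build a game with discount factor $\beta$, and pass to $\gamma$ at the end. The game has an absorbing state $\bot$ with zero return, so $W(\bot;\cdot)=0$. All returns will lie in $[-\frac12,\frac12]^{d_\star}$, which is inside the unit ball. All guarantees then lie in $[-1,1]^{d_\star}$, so every state satisfies
\begin{equation}\label{eq:lip}
|W(s;\theta)-W(s;\theta')|\le\|\theta-\theta'\|_1 .
\end{equation}

We use two special cases of \eqref{eq:bellman}. If the opponent has a single action at $t$, then
\begin{equation}\label{eq:agent}
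W(t;\theta)=\max_a\Big[\langle\theta,\br(t,a)\rangle+\beta\sum_{s}\Pr(s\mid t,a)\,W(s;\theta)\Big].
\end{equation}
Suppose instead that the opponent has two actions, where $b=1$ leads to $s$ and $b=0$ leads to $s'\ne s$. With $\eta_i=\theta_i\pi_i(1)$ we get, for both kinds of signal,
\begin{equation}\label{eq:opp}
W(t;\theta)=\min_{0\le\eta\le\theta}\max_a\Big[\langle\eta,\br(t,a,1)\rangle+\langle\theta-\eta,\br(t,a,0)\rangle+\beta W(s;\eta)+\beta W(s';\theta-\eta)\Big].
\end{equation}

To each state $s$ we associate a function $[s]\in\mathcal F$:
\[
[s](u,v)=W(s;(u,v))\ \text{ if }d_\star=2,\qquad [s](u,v)=W(s;(u,v,u+v))\ \text{ if }d_\star=3 .
\]
For each operation $\Phi$ of Definition~\ref{def:circuit} and all states $s,s'$, we build a gadget of constant size whose entry state $t$ satisfies
\begin{equation}\label{eq:gadget}
[t]=\sigma\,\Phi([s],[s'])\quad\text{for a known rational }\sigma\ge\beta^6/2 .
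\end{equation}
The proofs use nothing about $s$ and $s'$ except \eqref{eq:lip}. They therefore remain valid when gadgets are connected in cycles. Returns that we do not specify are zero.

\paragraph{Zero, maximum and average.} For $\Phi=0$ take $t=\bot$. For the maximum, the agent chooses between moving to $s$ and to $s'$. For the average, a fair coin chooses. By \eqref{eq:agent}, we have \eqref{eq:gadget} with $\sigma=\beta$.

\paragraph{Infimal convolution for $d_\star=2$.} The function $[s]$ is sublinear, so $[s]\ic[s]=\max([s],[s])$, and we may assume $s\ne s'$. The opponent chooses between $s$ and $s'$. In a robust MDP, this means that both states have the interval $[0,1]$. By \eqref{eq:opp}, we have \eqref{eq:gadget} with $\sigma=\beta$.

\paragraph{Infimal convolution in turn-based games.} For a state $s$, let $\hat s$ be a new state at which the agent chooses one of the returns $\pm\frac12(1,1,-1)$ and moves to $s$. By \eqref{eq:agent} and \eqref{eq:lip},
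\begin{equation}\label{eq:check}
W(\hat s;\eta)=\tfrac12|\eta_1+\eta_2-\eta_3|+\beta W(s;\eta)\ \ge\ \beta\,[s](\eta_1,\eta_2),
\end{equation}
with equality if $\eta_3=\eta_1+\eta_2$. At $t$ the opponent chooses between $\hat s$ and $\hat s'$. By \eqref{eq:opp} and \eqref{eq:check}, we have $[t]\ge\beta^2([s]\ic[s'])$. Conversely, if $0\le(\eta_1,\eta_2)\le(u,v)$, then $\eta=(\eta_1,\eta_2,\eta_1+\eta_2)$ is allowed in \eqref{eq:opp} for $\theta=(u,v,u+v)$. It gives equality in \eqref{eq:check} for both $\eta$ and $\theta-\eta$. Hence \eqref{eq:gadget} holds with $\sigma=\beta^2$.

\medskip
For the rescaling, put $m=(\frac12,\frac\lambda2)\in[0,1]^2$. By homogeneity, $[s](m_1u,m_2v)=\frac12R_\lambda[s](u,v)$.

\paragraph{Rescaling in simultaneous-move games.} At $t$ the opponent chooses $b\in\{0,1\}$. Play moves to $s$ if $b=1$, and to $\bot$ otherwise. At the same time the agent chooses $i\in\{1,2\}$ and a sign, and it receives $\pm\frac12(b-m_i)$ in objective $i$. By \eqref{eq:opp},
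\[
W(t;\theta)=\min_{0\le\eta\le\theta}\Big[\tfrac12\max_{i}|\eta_i-m_i\theta_i|+\beta W(s;\eta)\Big].
\]
By \eqref{eq:lip} and $\beta\le\frac14$, the minimum is attained at $\eta_i=m_i\theta_i$. Hence \eqref{eq:gadget} holds with $\sigma=\beta/2$.

\paragraph{Rescaling in robust MDPs.} Let $I$ be the interval with endpoints $m_1$ and $m_2$. Put $\ell_i=\frac12$ if $m_i$ is its left endpoint, and $\ell_i=-\frac12$ otherwise. The state $t$ has return $-\beta(m_1\ell_1,m_2\ell_2)$. It moves to a new state $t'$ with a probability in $I$, and to $\bot$ otherwise. The state $t'$ has return $\ell$ and moves to $s$.

In \eqref{eq:bellman}, each objective $i$ selects its own probability $x_i\in I$. Since $\ell_i(x_i-m_i)=\frac12|x_i-m_i|$ on $I$, we get
\[
W(t;\theta)=\beta\min_{x_1,x_2\in I}\Big[\tfrac12\sum_i\theta_i|x_i-m_i|+\beta W\big(s;(x_1\theta_1,x_2\theta_2)\big)\Big].
\]
By \eqref{eq:lip}, the minimum is attained at $x=m$. Hence \eqref{eq:gadget} holds with $\sigma=\beta^2/2$.

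\paragraph{Rescaling in turn-based games.} We first describe a \emph{transfer}, which lowers one coordinate of the dual variable. Its parameters are a target state $s''$, an index $j\in\{1,2,3\}$, and a vector $\ell\in[-\frac12,\frac12]^3$ with $|\ell_j|\ge\beta$. At its entry state $e$ the opponent exits or passes. Exiting leads to $\bot$, with return $0$ in objective $j$ and $\frac12$ in the other two. Passing leads to a state $e'$, where the agent chooses one of the returns $\pm\ell$ and moves to $s''$.

Suppose that $0\le\theta'\le\theta$, that $\theta'$ and $\theta$ agree outside coordinate $j$, and that $\langle\ell,\theta'\rangle=0$. We claim that
\begin{equation}\label{eq:transfer}
W(e;\theta)=\beta^2\,W(s'';\theta').
\end{equation}
Indeed, \eqref{eq:opp} gives
\[
W(e;\theta)=\min_{0\le\eta\le\theta}\Big[\tfrac12\sum_{i\ne j}(\theta_i-\eta_i)+\beta W(e';\eta)\Big].
\]
By \eqref{eq:lip}, raising $\eta_i$ to $\theta_i$ for $i\ne j$ does not increase the bracket. So we may assume that $\eta$ and $\theta'$ agree outside coordinate $j$. For such $\eta$, \eqref{eq:agent} and \eqref{eq:lip} give
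\[
W(e';\eta)=|\ell_j|\,|\eta_j-\theta'_j|+\beta W(s'';\eta)\ \ge\ \beta W(s'';\theta'),
\]
with equality at $\eta=\theta'$. This proves \eqref{eq:transfer}.

The gadget consists of three transfers in series, leading from $t$ to $s$. In the order of play, their parameters $(j,\ell)$ are
\[
\big(1,\tfrac18(2,1,-1)\big),\qquad\big(2,\tfrac18(2,\tfrac2\lambda,-1)\big),\qquad\big(3,\tfrac18(1,1,-1)\big).
\]
These are admissible because $\lambda\in[\frac12,2]$ and $\beta\le\frac18$. Apply \eqref{eq:transfer} along the sequence
\[
(u,v,u+v)\ \to\ \big(\tfrac u2,v,u+v\big)\ \to\ \big(\tfrac u2,\tfrac{\lambda v}2,u+v\big)\ \to\ \big(\tfrac u2,\tfrac{\lambda v}2,\tfrac{u+\lambda v}2\big).
\]
This gives $[t](u,v)=\beta^6[s](\frac u2,\frac{\lambda v}2)$. Hence \eqref{eq:gadget} holds with $\sigma=\beta^6/2$.

\paragraph{Assembling the game.} For each equation $f_j=p_j+\kappa\Phi_j$, create a state $s^j$ and a gadget for $\Phi_j$, attached to the states of its arguments. At $s^j$ the agent chooses one of the linear forms of $p_j$ and receives its coefficient vector, with third coordinate zero if $d_\star=3$. Play then enters the gadget with probability $\kappa/(\beta\sigma)\le1$, and moves to $\bot$ otherwise. By \eqref{eq:agent} and \eqref{eq:gadget}, the functions $[s^j]$ solve the circuit. The solution is unique, so $[s^j]=f_j$.

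Let $s$ be the state of the output. If $d_\star=2$, the initial state $s_1$ moves to $s$ with zero return. If $d_\star=3$, we take $s_1=\hat s$ and use \eqref{eq:check}. In both cases \eqref{eq:meta} holds, with the stated cases of equality. Since $\langle\theta,\bar z\rangle=\beta(z_1\theta_1+z_2\theta_2)$, the criterion for satisfiability follows from Lemma~\ref{lem:dual}.

\paragraph{Changing the discount factor.} Multiply every probability of moving to a state other than $\bot$ by $\beta/\gamma$, and send the remaining mass to $\bot$. In a robust MDP the uncertainty sets are still given by intervals, now of length at most $\beta/\gamma$. Under any pair of policies, the probability of a history with $h$ transitions that avoids $\bot$ is multiplied by $(\beta/\gamma)^h$. Hence the new game with discount factor $\gamma$ has the same values $\bV^{\mu,\nu}$ as the old game with discount factor $\beta$.

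If the circuit is acyclic, every play reaches $\bot$ within $|\cS|$ steps. The same argument then applies with $\gamma=1$ and $H=|\cS|$. \qed

\subsection{Proof of Lemma~\ref{lem:table}}

\emph{First claim.} We have $F=B+\sum_\lambda w_\lambda y_\lambda R_\lambda\psi$, where $B=\sum_\lambda w_\lambda R_\lambda g_0$ does not depend on the entries. The function $R_\lambda\psi$ is nonnegative, and it is positive only if $(1-\delta)u<\lambda v<(1+\delta)u$. The scales are separated, so at each point this holds for at most one $\lambda$. Hence the pointwise maximum, minimum and average of $F$ and $F'$ are the tables with the stated entries.

In particular, $M=\min(F,F')$ is a table, and so it is sublinear by \eqref{eq:g}. For $0\le\eta\le\theta$ we get
\[
F(\eta)+F'(\theta-\eta)\ \ge\ M(\eta)+M(\theta-\eta)\ \ge\ M(\theta).
\]
One of $\eta=0$ and $\eta=\theta$ gives equality. Thus $F\ic F'=M$.

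\emph{Second claim.} Replace each term $(x)_+$ in \eqref{eq:g} by one of its lower bounds $0$, $x/2$ and $x$. This gives
\begin{align*}
g_y(u,v)&\ge0, &&\text{with equality if }v\ge(1+\delta)u,\\
g_y(u,v)&\ge4(u-v), &&\text{with equality if }v\le(1-\delta)u,\\
g_y(u,v)&\ge2(u-v)+(1+y)\delta u, &&\text{with equality if }v=u.
\end{align*}
Bound the term $g_{y_\lambda}(u,\lambda v)$ by the first inequality if $\lambda>1$, by the second if $\lambda<1$, and by the third if $\lambda=1$. Summing with the weights $w_\lambda$ gives the claimed bound. Every scale other than $1$ is at least $1+\delta$ or at most $1-\delta$. So all these inequalities are equalities at $u=v=1$. \qed

\section{Proof for Section~\ref{sec:disc}}
\label{app:disc}

\subsection{Networks}

A \emph{network} has finitely many registers $j$, with initial values $y^j_0\in\{-1,0,1\}$. They are updated synchronously by
\[
y^j_{n+1}=\mathrm{op}_j\big(y^{k(j)}_n,\,y^{l(j)}_n\big),
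\]
where $\mathrm{op}_j$ is the maximum, the minimum or the average. All values stay in $[-1,1]$.

\begin{lemma}\label{lem:network}
From a counter machine one can compute an integer $D\ge1$ and a network with a register $\mathrm{out}$ such that $y^{\mathrm{out}}_n=-2^{-Dt}$ if $n=2Dt$ with $t\in\cT$, and $y^{\mathrm{out}}_n=0$ for all other $n$.
\end{lemma}

\begin{proof}
Encode a configuration \emph{at size} $\alpha>0$ as follows. For each control state $i$, let $X_i=\alpha$ if the machine is in state $i$, and $X_i=0$ otherwise. For each counter $k$, let $N_k$ be $\alpha$ times its value.

A control state $i$ that tests counter $k$ has two transitions, $(i,+)$ for a positive counter and $(i,0)$ for a zero counter. Put
\[
E_{(i,+)}=\min(X_i,N_k),\qquad E_{(i,0)}=X_i-E_{(i,+)} .
\]
Then $E_e=\alpha$ for the transition $e$ that the machine takes, and $E_e=0$ for all others. Let $\Delta_{e,k}\in\{-1,0,1\}$ be the change of counter $k$ under $e$. The next configuration is encoded at the same size by
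\[
X'_{i}=\sum_{e\text{ enters }i}E_e,\qquad N'_k=N_k+\sum_e\Delta_{e,k}E_e .
\]
This is a straight-line program that uses minimum, addition, negation and the constant $0$. We remove negation by computing the negative of every quantity along with it, using $-\min(x,x')=\max(-x,-x')$ and $-(x+x')=(-x)+(-x')$. Inserting copies $x=\max(x,x)$, we arrange the program in $D$ layers. Each gate reads only the previous layer or the constant $0$, and the last layer has one gate for each input.

The network has one register that starts at $0$ and copies itself. Every gate is replaced by two registers in series, which compute half of its value. For an addition, these are an average followed by a copy. For a maximum or a minimum, they are that operation followed by an average with the zero register. The final registers of the last layer serve as the inputs of the first layer. We initialize them with the initial configuration at size $1$ and its negative. All other registers start at $0$.

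The registers form a cycle of $2D$ stages. Each operation is positively homogeneous and maps zeros to zero. Hence at time $2Dt$ the input registers hold the configuration after $t$ steps, at size $2^{-Dt}$. At all other times they hold zeros. Let $\mathrm{out}$ be the input register that holds $-X_i$ for the marked state $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

Take the network of Lemma~\ref{lem:network}. Put $\delta=\frac13$ and $\rho=\kappa^2$. The powers of $2$ are admissible scales, since $(1+\delta)/(1-\delta)=2$.

\paragraph{Running the network.} For each register $j$, the circuit has the two equations
\[
f'_j=\kappa\,\Phi_j(f_{k(j)},f_{l(j)}),\qquad f_j=\tfrac18\,g_{y^j_0}+\kappa R_2f'_j .
\]
Here $\Phi_j$ is $\mathrm{op}_j$, with $\ic$ in place of the minimum. We claim that
\begin{equation}\label{eq:stream}
f_j=\tfrac18\sum_{n\ge0}\rho^n\,R_{2^n}g_{y^j_n}.
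\end{equation}
The right-hand sides are tables with common weights, because $2\rho<1$. If we substitute them into the first equation, Lemma~\ref{lem:table}(i) gives $f'_j=\frac\kappa8\sum_n\rho^nR_{2^n}g_{y^j_{n+1}}$. The second equation then returns \eqref{eq:stream}. The claim follows from the uniqueness of the solution.

\paragraph{Collecting the output.} Add the equations $T=\kappa\cdot\frac12(f_{\mathrm{out}}+T')$ and $T'=\kappa R_{1/2}T$, and let $T$ be the output of the circuit. Then $T=\frac\kappa2f_{\mathrm{out}}+\frac\rho2R_{1/2}T$, so
\[
T=\frac\kappa{16}\sum_{k,n\ge0}\Big(\frac\rho2\Big)^k\rho^n\,R_{2^{n-k}}\,g_{y^{\mathrm{out}}_n}.
\]
Since $g_y$ is affine in $y$, terms with the same scale can be merged. Thus $T$ is a table on the scales $2^i$, $i\in\mathbb Z$. With $\tau=\rho^2/2$, its weights and its entry at scale $1$ satisfy
\[
w_1=\frac{\kappa}{16(1-\tau)},\qquad w_{2^{-i}}=\Big(\frac\rho2\Big)^iw_1\quad(i\ge1),\qquad
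w_1y_1=\frac\kappa{16}\sum_{n\ge0}\tau^ny^{\mathrm{out}}_n=-\frac\kappa{16}\sum_{t\in\cT}q^t,
\]
where $q=\tau^{2D}2^{-D}$. The vector \eqref{eq:zstar} is
\[
z^\star=w_1\Big(\frac73+\frac{4\rho}{2-\rho},\ -2-\frac{4\rho}{4-\rho}\Big).
\]
It is rational and does not depend on the machine. By Lemma~\ref{lem:table}(ii), the inequality $z_1u+z_2^\star v\le T(u,v)$ holds for all $u,v\ge0$ if and only if
\[
z_1\le z_1^\star-\frac\kappa{48}\sum_{t\in\cT}q^t .
\]
Applying Theorem~\ref{thm:meta} to this circuit proves the theorem, with $c=\overline{z^\star}$ and $C=\beta\kappa/48$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:formula}, $c$ is satisfiable if and only if $\cT=\emptyset$. This is a many-one reduction from the complement of the halting problem. For part (c), choose $\beta$ so that $\beta/\gamma$ is below the given bound.

It remains to show that the unsatisfiable instances can be enumerated. Let $\epsilon_H=\gamma^H/(1-\gamma)$. Let $S_H$ be the statement that the agent can guarantee $c-\epsilon_H\mathbf 1$ from the discounted returns of the first $H$ steps. This is a first-order sentence over the real field, so it is decidable \cite{tarski}. If $c$ is satisfiable, then every $S_H$ holds. If every $S_H$ holds, then $c-2\epsilon_H\mathbf 1$ is satisfiable for all $H$, and so $c$ is satisfiable by Lemma~\ref{lem:dual}. Thus $c$ is unsatisfiable exactly when some $S_H$ fails. \qed

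\subsection{Proof of Corollary~\ref{cor:disc}}

\emph{First claim.} Take a machine that visits the marked state at times $t_1<t_2<\cdots$ with $t_{j+1}/t_j\to\infty$. For example, it can count its own steps and, after each visit, wait for at least the square of the current count. Let $b$ be the denominator of $q$. The partial sum $\sum_{i\le j}q^{t_i}$ is a fraction with denominator $b^{t_j}$. The remainder is positive and at most $q^{t_{j+1}}/(1-q)$. For every fixed $k$, this is below $b^{-kt_j}$ once $j$ is large. Hence $\sum_jq^{t_j}$ is a Liouville number, and so it is transcendental. By Theorem~\ref{thm:formula}, the optimum is transcendental too.

\emph{Second claim.} Take the game and the vector $c$ of Theorem~\ref{thm:formula}. Add a new first objective, which is zero in this game. Add a new initial state where the agent has two actions. The safe action has return $(0,\gamma c)$ and leads to $\bot$. The risky action has return $(\frac12,0)$ and leads to the old initial state. The constraints require at least $\gamma c$ in the old objectives, and the safe action satisfies them.

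Consider a policy that takes the risky action with probability $x$ and then follows $\mu$. It earns $x/2$, and it guarantees $(1-x)\gamma c+x\gamma\,\bG^\mu$ in the old objectives. For $x>0$ it is feasible if and only if $\bG^\mu\ge c$. Hence $\OPT=\frac12$ if $\cT=\emptyset$, and $\OPT=0$ otherwise. \qed

\section{Proof for Section~\ref{sec:reach}}
\label{app:reach}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Take a discounted game with $d$ objectives, and add absorbing states $t_0,t_1,\dots,t_d$. After the actions $(a,b)$ at an old state $s$, play moves as before with probability $\gamma$. It moves to $t_i$ with probability $(1-\gamma)(1+r_i(s,a,b))/(2d)$ for $i\in[d]$, and to $t_0$ otherwise. The new game is stopping, and it is turn-based if the old one is. For all policies,
\[
\Pr_{\mu,\nu}(\text{reach }t_i)=\frac{1+(1-\gamma)V_i^{\mu,\nu}(s_1)}{2d}.
\]
The theorem now follows from parts (a) and (b) of Theorem~\ref{thm:main}. To obtain the usual format of player vertices and chance vertices, insert a chance vertex for each action.
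\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approach}]
In the game just built, let the return at $t_i$ be the $i$-th unit vector for $i\in[d]$, and let all other returns be zero. The absorption time is geometric with parameter $1-\gamma$ under all policies. So the expected average return converges to the vector of reachability probabilities, uniformly over policies. Hence $\{z:z\ge c\}$ is approachable in expectation if and only if the agent can guarantee the probabilities $c-\epsilon\mathbf 1$ for every $\epsilon>0$. The set of vectors that it can guarantee is closed, by Lemma~\ref{lem:dual} and the formula above. So this condition is equivalent to guaranteeing $c$, which is undecidable for these games.
\end{proof}

\section{Proof for Section~\ref{sec:epi}}
\label{app:epi}

\begin{proof}[Proof of Theorem~\ref{thm:epi}]
Take $\beta=\frac18$. We reduce from the PSPACE-complete problem of deciding a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\varphi$, with $\varphi$ in conjunctive normal form \cite{sm}. We write $+1$ for true and $-1$ for false.

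We give a straight-line program of polynomial size. It starts from $g_{-1},g_0,g_1$ and uses the operations of Definition~\ref{def:circuit}. These operations commute with multiplication by positive constants. Suppose that the program has output $F$, and that we arrange it in $L$ layers by inserting copies $\max(f,f)$. It then becomes an acyclic $\kappa$-circuit of polynomial size with output $\kappa^LF/8$.

\emph{Scales.} Put $\lambda_i=1+10^{-i}$ and $\delta=10^{-n-1}$. For $k\in\{0,1,2\}^n$, write $\lambda^k=\prod_i\lambda_i^{k_i}$. We have $0.9\cdot10^{-i}\le\ln\lambda_i\le10^{-i}$. If $k$ and $k'$ first differ at coordinate $j$, and $k_j>k'_j$, then
\[
\ln\lambda^k-\ln\lambda^{k'}\ \ge\ 0.9\cdot10^{-j}-2\sum_{i>j}10^{-i}\ \ge\ \tfrac12\cdot10^{-n}\ \ge\ \ln\frac{1+\delta}{1-\delta}.
\]
So the numbers $\lambda^k$ are admissible scales, and they are ordered lexicographically. We index weights and entries by $k$. Let $A_if=\frac12(f+R_{\lambda_i}f)$.

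\emph{Evaluating $\varphi$.} Apply all $A_j$ with $j\ne i$ to the function $\frac12(g_{-1}+R_{\lambda_i}g_1)$. The result is a table with weight $2^{-n}$ on each $k\in\{0,1\}^n$. Its entry at $k$ is the value of the literal $x_i$ under the assignment $k$. Exchanging $g_{-1}$ and $g_1$ gives the literal $\neg x_i$. We use $\max$ for disjunction and $\ic$ for conjunction. By Lemma~\ref{lem:table}(i), we obtain a table $F_n$ with entries $\varphi(k)$.

\emph{Eliminating the quantifiers.} For $i=n,\dots,0$ we compute a table $F_i$ with two properties.
\begin{itemize}
\item Its weights are $w_k=\prod_j\omega_j(k_j)$, where $\omega_j=(\frac12,\frac12,0)$ for $j\le i$ and $\omega_j=(\frac14,\frac12,\frac14)$ for $j>i$.
\item For $k_1,\dots,k_i\in\{0,1\}$, its entry at $(k_1,\dots,k_i,1,\dots,1)$ is $2^{-(n-i)}$ times the value of $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\varphi(k_1,\dots,k_i,x_{i+1},\dots,x_n)$.
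\end{itemize}
Both properties hold for $F_n$. Let $B_i$ be the table with the weights of $F_i$ and with zero entries. It is computed by $B_n=A_1\cdots A_ng_0$ and $B_{i-1}=A_iB_i$. Let $y$ denote the entries of $F_i$, and consider the tables
\[
\tfrac12\big(F_i+R_{\lambda_i}B_i\big)\qquad\text{and}\qquad\tfrac12\big(B_i+R_{\lambda_i}F_i\big).
\]
Both have the weights required for $F_{i-1}$. Let $k$ be an index of positive weight with $k_i=1$, and let $k^-$ be obtained from $k$ by setting $k_i=0$. Then $w_k=w_{k^-}$, so the entries of the two tables at $k$ are $y_k/2$ and $y_{k^-}/2$. Let $F_{i-1}$ be their maximum if $Q_i=\exists$, and their infimal convolution if $Q_i=\forall$. By Lemma~\ref{lem:table}(i), it has both properties.

\emph{Reading the answer.} Let $F=R_{1/\lambda_1}\cdots R_{1/\lambda_n}F_0$. This moves the index $(1,\dots,1)$ to scale $1$. The weight there is $w_1=2^{-n}$. The entry there is $y_1=2^{-n}$ if the formula is true, and $y_1=-2^{-n}$ otherwise.

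A scale of $F$ is below $1$ exactly when the first coordinate of $k$ that differs from $1$ equals $0$. Summing over the position $j$ of that coordinate gives
\[
\sum_{\lambda<1}w_\lambda=\frac{1-2^{-n}}2,\qquad
\sum_{\lambda<1}\lambda w_\lambda=\sum_{j=1}^n\frac{2^{-(j-1)}}{4\lambda_j}\prod_{i>j}\Big(\frac1{4\lambda_i}+\frac12+\frac{\lambda_i}4\Big).
\]
So the vector $z^\star$ of \eqref{eq:zstar} can be computed in polynomial time. Put $z=\kappa^Lz^\star/8$ and $c=\bar z$, and take the episodic game of Theorem~\ref{thm:meta}.

If the formula is true, then $c$ is satisfiable by Lemma~\ref{lem:table}(ii). Suppose that it is false. Let $\theta=(1,1)$ if $d_\star=2$, and $\theta=(1,1,2)$ if $d_\star=3$. The cases of equality in Theorem~\ref{thm:meta} and Lemma~\ref{lem:table}(ii) give
\[
\langle\theta,c\rangle-W(s_1;\theta)=\beta\kappa^L\delta\,4^{-n}/8 .
\]
Let $\epsilon$ be one fifth of this number, which has polynomially many bits. Since $\|\theta\|_1\le4$, the vector $c-\epsilon\mathbf 1$ is not satisfiable.
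\end{proof}

\end{document}
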